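# Bounding the Density of a Graph with Few Peeling Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting the vertices of a graph one at a time, and charging each edge to the endpoint that goes first, gives an upper bound on the maximum density of a subgraph. The best such bound can be too large by a factor of 2. We ask what this factor becomes when the charges are averaged over $k$ deletion orders. For every fixed $k$, the worst case factor on unweighted undirected graphs tends to exactly $1+1/k^2$ as the density grows. With no assumption on the density it is exactly $1+1/k$, or exactly $1+1/(2^k-1)$ if the orders may have unequal weights. The main step is an exact theorem about deleting every vertex in $k$ equal instalments. We also show that two orders match the spectral upper bound on the density up to lower order terms, and that finding the best two equally weighted orders is NP-hard.

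## 1 Introduction

The greedy algorithm for the densest subgraph problem repeatedly deletes a vertex of minimum degree. Charikar [4] proved that it is a 2-approximation by charging each edge to the endpoint deleted first. He observed that the charges form a solution to the dual of a linear program for the density. No other deletion order, or *peeling order*, has a smaller maximum charge [12]. The factor 2 in this analysis is therefore the cost of building a dual solution from a single order.

Later algorithms average many orders. They include the Frank–Wolfe method of Danisch, Chan and Sozio [6] and the Greedy++ algorithm of Boob et al. [2]. Chekuri, Quanrud and Torres [5] showed that Greedy++ finds a $(1-\epsilon)$-approximate subgraph in $O(\Delta\log n/(f\epsilon^2))$ passes, where $\Delta$ is the maximum degree and $f$ is the density. Harb, Quanrud and Chekuri [10] showed that its averaged charges converge to optimal ones. Flow methods now give a linear time approximation scheme [9]. Optimization over a single order is studied by Borsik and Madarasi [3].

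In this paper we ask how good a dual solution can be built from $k$ orders, however they are chosen. We have not seen this question considered for any $k\ge 2$.

### 1.1 Definitions and Results

Graphs are simple and unweighted, and are undirected unless we say otherwise. The density of $G(V,E)$ is $f(G)=\max_S |E(S)|/|S|$, where $E(S)$ is the set of edges inside the nonempty set $S\subseteq V$. We write $n=|V|$ and $m=|E|\geq 1$.

An *assignment* gives the endpoints of each edge $ij$ shares $\alpha_{ij},\alpha_{ji}\ge0$ with $\alpha_{ij}+\alpha_{ji}=1$. Its *load vector* is $\ell(i)=\sum_{j:\,ij\in E}\alpha_{ij}$. Load vectors form a convex set. By LP duality, the least possible maximum load is $f(G)$ [4, Sections 2 and 3.1]. Inequalities between vectors are meant coordinatewise.

**Definition 1.** *For an order $\pi$ of $V$, let $\ell_\pi(i)$ be the number of neighbors of $i$ that follow $i$. Let*

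$$U_k(G)=\min_{\pi_1,\dots,\pi_k}\ \max_{i}\ \frac1k\sum_{r=1}^k\ell_{\pi_r}(i).$$

*Define $W_k(G)$ in the same way using $\sum_r w_r\ell_{\pi_r}(i)$, minimizing also over weights $w_r\ge 0$ of sum 1.*

Thus $f(G)\le W_k(G)\le U_k(G)$, and $U_1(G)$ is the degeneracy of $G$. We prove the following worst case ratios to $f(G)$. The first column is the supremum over all graphs. The second is the limit, for fixed $k$ and $F\to\infty$, of the supremum over graphs with $f(G)\ge F$.

| | all graphs | large density |
|---|---|---|
| $U_k$ | $1+1/k$ | $1+1/k^2$ |
| $W_k$ | $1+1/(2^k-1)$ | at least $1+e^{-2k-1}$; at most $1+1/(5^{k/2}-1)$ for even $k$ |

The main result is the entry $1+1/k^2$. On graphs of large density, a second order lowers the factor from $2$ to $5/4$, a third lowers it to $10/9$, and about $1/\sqrt\epsilon$ orders give $1+\epsilon$.

The lower bounds apply to any algorithm that bounds the density by averaging peeling orders. They concern this bound, and not the subgraph that the algorithm returns. The orders in our upper bounds come from flow computations, so we do not claim a faster way to compute $f(G)$.

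The closest earlier result is geometric. Artstein-Avidan, Falah and Slomka [1] proved that every point of a zonotope is the midpoint of a vertex and another point of the zonotope, and they iterated this into a series expansion. The load vectors form a zonotope with vertices $\ell_\pi$, so the upper bounds in the first column follow quickly from their theorem. Section 2 derives these as a warmup and shows that they are optimal.

Passing from $1/k$ to $1/k^2$ needs a different argument, which uses the following notion.

**Definition 2.** *A $k$-schedule $\sigma$ is a sequence in which every vertex occurs exactly $k$ times. For an edge $ij$, let $n_{ij}$ be the number of pairs consisting of an occurrence of $i$ and a later occurrence of $j$. Let $\ell_\sigma$ be the load vector of the assignment $\alpha_{ij}=n_{ij}/k^2$.*

Each step of a schedule deletes a $1/k$ fraction of a vertex, which is charged for what remains of its neighbors. The idea resembles rate splitting in information theory [15], where the sizes of the parts are chosen freely. Here they must be equal.

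Section 3 shows that the worst case ratio for $k$-schedules is exactly $1+1/k^2$, with no assumption on the density. Section 4 turns a $k$-schedule into $k$ orders. Section 5 treats the directed density of Kannan and Vinay [11] and the spectral bound. Section 6 shows that computing $U_2(G)$ is NP-hard.

## 2 Bounds for All Graphs

The first lemma is the theorem of [1] for the zonotope of load vectors. We include a direct proof.

**Lemma 1.** *For every load vector $\ell$ there are an order $\pi$ and a load vector $\ell'$ with $2\ell=\ell_\pi+\ell'$.*

*Proof.* Take an assignment $\alpha$ with load vector $\ell$, and draw an arc from $i$ to $j$ whenever $\alpha_{ij}>1/2$. If the arcs contain a cycle, move the same amount from $\alpha_{ij}$ to $\alpha_{ji}$ on each of its arcs, until some share reaches $1/2$. This preserves all loads, removes an arc and creates none. Repeat until no cycle remains, and let $\pi$ be a topological order.

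If $ij\in E$ and $i$ precedes $j$, then $\alpha_{ij}\ge1/2$. Put $\alpha'_{ij}=2\alpha_{ij}-1$ and $\alpha'_{ji}=2\alpha_{ji}$. This is an assignment with load vector $2\ell-\ell_\pi$. ∎

**Lemma 2.** *For every load vector $\ell$ there are orders $\pi_1,\dots,\pi_k$ with $\sum_r2^{-r}\ell_{\pi_r}\le\ell$. There are also orders $\pi_1,\dots,\pi_k$ with $\sum_r\ell_{\pi_r}\le(k+1)\ell$.*

*Proof.* Let $\ell_0=\ell$. For the first claim, use Lemma 1 to write $2\ell_{r-1}=\ell_{\pi_r}+\ell_r$ for $r=1,\dots,k$. Then $\ell=\sum_r2^{-r}\ell_{\pi_r}+2^{-k}\ell_k$.

For the second, apply Lemma 1 to $(\ell+\ell_{r-1})/2$, obtaining $\ell+\ell_{r-1}=\ell_{\pi_r}+\ell_r$. Summing gives $(k+1)\ell=\sum_r\ell_{\pi_r}+\ell_k$. In both cases $\ell_k\ge0$. ∎

For $N>4$, let $G_N$ consist of two hubs joined by $N$ internally disjoint paths, each with $N$ inner vertices.

**Lemma 3.** *We have $f(G_N)\le1+1/N$. If all shares of an assignment of $G_N$ lie in a set of $Q\ge2$ numbers, then some load is at least $1+(1-4/N)/(Q-1)$.*

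*Proof.* On a path $v_0,\dots,v_{N+1}$ between the hubs, let $x_s$ be the share of $v_s$ in the edge $v_sv_{s+1}$. The inner vertex $v_s$ has load $1+x_s-x_{s-1}$, and the path gives $x_0+1-x_N$ to the hubs. Taking $x_s=s/N$ on every path proves the first claim.

For the second claim, we may assume that each hub has load at most 2. Then some path has $x_N-x_0\ge1-4/N$. The numbers $x_s$ take at most $Q$ values, so $[x_0,x_N]$ contains an open interval of length at least $(1-4/N)/(Q-1)$ that avoids all of them. Some step from $x_{s-1}$ to $x_s$ crosses this interval upwards, and $v_s$ has the required load. ∎

Apply Lemma 2 to a load vector with maximum $f(G)$, and scale the weights to have sum 1. For the lower bounds, every share in an average of $k$ orders is a subset sum of the weights. So Lemma 3 applies with $Q=2^k$, and with $Q=k+1$ when the weights are equal. Letting $N\to\infty$ completes the first column of the table.

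**Theorem 1.** *For every graph $G$ and every $k\ge1$,*

$$U_k(G)\le\Big(1+\frac1k\Big)f(G),\qquad W_k(G)\le\Big(1+\frac1{2^k-1}\Big)f(G).$$

*Neither factor can be lowered for any $k$.*

## 3 Peeling in Instalments

### 3.1 Intuition behind the construction

Give each vertex $k$ equally spaced deletion times, and let the whole set slide along the time axis. As the times of $j$ slide past those of $i$, the count $n_{ij}$ climbs from $0$ to $k^2$. We want to position all the vertices so that the loads come out right. The error arises at ties, where $n_{ij}$ jumps.

If all vertices use the same spacing, then $k$ pairs can tie at once, and a share can jump by $1/k$. With slightly different spacings, the pairs cross one at a time and every jump is $1/k^2$. The positions will be the dual variables of a linear program whose costs record the crossing points.

### 3.2 The linear program

Let $V=\{1,\dots,n\}$ and $K=k^2$. Vertex $i$ gets the spacing $p_i=kn+i$.

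**Lemma 4.** *For $i\ne j$, the $K$ integers $ap_i-bp_j$ with $a,b\in\{1,\dots,k\}$ are distinct.*

*Proof.* A coincidence would give $up_i=u'p_j$ with $1\le u,u'\le k-1$. Then $(u-u')kn=u'j-ui$, and the right side has absolute value less than $kn$. Hence $u=u'$, which forces $i=j$. ∎

We can now prove the extension of Lemma 1 on which the main result rests.

**Lemma 5.** *For every load vector $\ell$ there are a $k$-schedule $\sigma$ and a load vector $\ell'$ with*

$$(k^2+1)\,\ell=k^2\,\ell_\sigma+\ell'.$$

*Proof.* For an edge $e=ij$ with $i<j$, list the integers of Lemma 4 as $\theta_{e,1}<\dots<\theta_{e,K}$. Define costs $c_{e,0}=\theta_{e,1}-\frac12$ and $c_{e,q}=\theta_{e,q}+\frac12$ for $1\le q\le K$. Then

$$c_{e,0}<\theta_{e,1}<c_{e,1}<\theta_{e,2}<\dots<\theta_{e,K}<c_{e,K}.\tag{1}$$

The edge $e$ has variables $y_{e,0},\dots,y_{e,K}$, whose sum we call $y_e$. It gives $y_e$ units to $i$ and $K+1-y_e$ units to $j$. Consider the program

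$$\min\ \sum_{e,q}c_{e,q}\,y_{e,q}\tag{2}$$

$$\forall v\qquad\sum_{e=vj,\ v<j}y_e+\sum_{e=iv,\ i<v}(K+1-y_e)=(K+1)\,\ell(v)\tag{3}$$

$$\forall e,q\qquad 0\le y_{e,q}\le1.\tag{4}$$

If $\alpha$ is an assignment with load vector $\ell$, then setting $y_{e,q}=\alpha_{ij}$ for all $q$ gives a feasible solution. Let $y$ be an optimal solution. By LP duality, there are multipliers $t_v$ for the equations (3) such that $y$ minimizes

$$\sum_{e=ij,\ i<j}\ \sum_q\,(c_{e,q}+t_i-t_j)\,y_{e,q}$$

subject to (4) alone. Writing $z_e=t_j-t_i$, we obtain

$$c_{e,q}<z_e\ \Rightarrow\ y_{e,q}=1,\qquad c_{e,q}>z_e\ \Rightarrow\ y_{e,q}=0.\tag{5}$$

Place the occurrences of vertex $v$ at the times $t_v+ap_v$ for $a=1,\dots,k$. Let $\sigma$ list all occurrences by increasing time, with ties broken arbitrarily.

Fix $e=ij$ with $i<j$, and let $s=n_{ij}$. If occurrence $a$ of $i$ precedes occurrence $b$ of $j$, then $ap_i-bp_j\le z_e$. Otherwise $ap_i-bp_j\ge z_e$. So at least $s$ of the numbers $\theta_{e,q}$ are at most $z_e$, and at least $K-s$ of them are at least $z_e$. That is, $\theta_{e,s}\le z_e$ if $s\ge1$, and $\theta_{e,s+1}\ge z_e$ if $s<K$.

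By (1) and (5), $y_{e,q}=1$ for all $q<s$ and $y_{e,q}=0$ for all $q>s$. Therefore

$$y_e=n_{ij}+y_{e,s},\qquad K+1-y_e=n_{ji}+(1-y_{e,s}).$$

Put $\alpha'_{ij}=y_{e,s}$ and $\alpha'_{ji}=1-y_{e,s}$. Doing this for every edge defines an assignment. If $\ell'$ is its load vector, then (3) reads $K\ell_\sigma+\ell'=(K+1)\ell$. ∎

**Theorem 2.** *Every graph $G$ has a $k$-schedule with maximum load at most $(1+1/k^2)f(G)$. For every $a\geq 1$, no $k$-schedule of the complete bipartite graph $K_{a,k^2a}$ does better.*

*Proof.* Lemma 5 gives $\ell_\sigma\le(1+1/k^2)\ell$, and we take $\ell$ with maximum $f(G)$.

For the second claim, let the sides be $A$ and $B$, with $|A|=a$ and $|B|=k^2a$. Consider the earliest occurrence of a vertex of $A$, say of $u$. If some $v\in B$ has all its occurrences before this one, then $v$ has load $a$. Otherwise $n_{uv}\ge1$ for every $v\in B$, and $u$ has load at least $|B|/k^2=a$. Since $f(K_{a,b})=ab/(a+b)$, we have $a=(1+1/k^2)f(K_{a,k^2a})$. ∎

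**Running Time.** The program (2)–(4) is a minimum cost flow problem with $n$ nodes and $(k^2+1)m$ arcs, and the $t_v$ are its node potentials. Given an optimal load vector, the schedule thus takes one such computation and one sort.

## 4 Bounds for Graphs of Large Density

We will deal the $k$ occurrences of each vertex to $k$ different orders at random. The following lemma controls the deviations. It combines the Chernoff bound for negatively correlated events [14] with the Lovász Local Lemma [8].

Call a finite family of events *negatively correlated* if, for every subfamily, the probability that all its events occur is at most the product of their probabilities.

**Lemma 6.** *Let $H$ be a graph on $V$ with maximum degree at most $\Delta$, and let $L=1+\ln(\Delta^2+1)$. Let $\xi_i$, $i\in V$, be independent random variables. Let $Z_i$ be determined by $\xi_i$ and the variables of the neighbors of $i$ in $H$. Suppose that, conditioned on any value of $\xi_i$, the variable $Z_i$ counts the events that occur in a negatively correlated family whose probabilities sum to at most $\mu_i$. Then with positive probability*

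$$Z_i\le\mu_i+\sqrt{2\mu_iL}+L\quad\text{for all }i.$$

*Proof.* Condition on $\xi_i$, and let $I$ range over the indicators of the events. For $u\ge0$, expanding the product and using negative correlation gives

$$\mathbf E\,e^{uZ_i}=\mathbf E\prod_I\big(1+(e^u-1)I\big)\le\prod_I\big(1+(e^u-1)\mathbf E I\big)\le e^{\mu_i(e^u-1)}.$$

The standard Chernoff calculation now yields $\Pr[Z_i\ge\mu_i+x]\le\exp\big(-x^2/(2\mu_i+2x/3)\big)$. For $x=\sqrt{2\mu_iL}+L$ this is at most $e^{-L}$.

The Local Lemma says that bad events of probability at most $p$, each sharing variables with at most $D$ others, can all be avoided if $ep(D+1)\le1$. Our bad events share a variable only when their vertices are within distance 2 in $H$. So we may take $D\le\Delta^2$ and $p=e^{-L}$. ∎

**Lemma 7.** *Let $\sigma$ be a $k$-schedule with maximum load at most $M$, and let $L=1+\ln(k^4M^2+1)$. There are orders $\pi_1,\dots,\pi_k$ such that, for every $i$,*

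$$\frac1k\sum_r\ell_{\pi_r}(i)\le\ell_\sigma(i)+\sqrt{\frac{2ML}{k}}+\frac Lk.$$

*Proof.* For each vertex $i$, choose a permutation $\xi_i$ of $\{1,\dots,k\}$ uniformly and independently. Obtain $\pi_r$ from $\sigma$ by keeping only occurrence number $\xi_i(r)$ of each vertex $i$. Let $Z_i=\sum_r\ell_{\pi_r}(i)$.

Let $H$ consist of the edges $ij$ with $0<n_{ij}<k^2$. Every other edge is charged to the same endpoint whatever the permutations are. So $Z_i$ is determined as Lemma 6 requires. Each edge of $H$ at $i$ contributes at least $1/k^2$ to $\ell_\sigma(i)$. Hence $H$ has maximum degree at most $k^2M$, however large the degrees of $G$ may be.

Now fix $\xi_i$. For a neighbor $j$ of $i$ in $G$, let $s_{j,r}$ count the occurrences of $j$ after occurrence $\xi_i(r)$ of $i$. Then $j$ follows $i$ in $\pi_r$ exactly when $\xi_j(r)$ is among the $s_{j,r}$ largest values. This event has probability $s_{j,r}/k$. Since $\sum_rs_{j,r}=n_{ij}$, the probabilities of all these events sum to $k\ell_\sigma(i)$, for every value of $\xi_i$.

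Events for different $j$ are independent. For a single $j$, take any $g$ of the events, and list their numbers $s_{j,r}$ as $s_1\le\dots\le s_g$. The target sets are nested, so all $g$ events occur with probability

$$\prod_{h=1}^g\frac{\max(s_h-h+1,\,0)}{k-h+1}\le\prod_{h=1}^g\frac{s_h}k.$$

The family is therefore negatively correlated. Apply Lemma 6 with $\mu_i=k\ell_\sigma(i)$, and divide by $k$. ∎

The lower bound again comes from complete bipartite graphs. We prove it for arbitrary positive weights $w_r$. For a nonempty set $J$ of indices, let

$$w(J)=\sum_{r\in J}w_r,\qquad h(J)=\Big(\sum_{r\in J}\frac1{w_r}\Big)^{-1}.$$

**Lemma 8.** *For any orders $\pi_r$ of $K_{a,b}$ and any nonempty $J$, the maximum entry $X$ of $\sum_rw_r\ell_{\pi_r}$ is at least $\min\{a\,w(J),\ b\,h(J)\}$.*

*Proof.* Let the sides be $A$ and $B$, of sizes $a$ and $b$. If some vertex of $B$ precedes all of $A$ in every order indexed by $J$, then its load is at least $a\,w(J)$.

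Otherwise, let $x_r$ count the vertices of $B$ that follow the first vertex of $A$ in $\pi_r$. Then $\sum_{r\in J}x_r\ge b$. That first vertex has load at least $w_rx_r$, so $x_r\le X/w_r$. Summing over $J$ gives $b\le X/h(J)$. ∎

We now have both halves of the main result.

**Theorem 3.** *For every $k\geq 1$ and every unweighted graph $G$ with $f=f(G)\ge2$,*

$$U_k(G)\le\Big(1+\frac1{k^2}\Big)f+O\Big(\sqrt{\frac{f\ln f}{k}}\Big),$$

*where the implied constant is absolute. For every $a\geq 1$, the graph $G=K_{a,k^2a}$ has $U_k(G)\ge(1+1/k^2)f(G)$.*

*Proof.* If $k\le f$, apply Lemma 7 to the schedule of Theorem 2, with $M=2f$. Then $L=O(\ln f)$, and both error terms are $O(\sqrt{f\ln f/k})$. If $k>f$, Theorem 1 gives $U_k(G)\le f+f/k\le f+\sqrt{f/k}$.

For the lower bound, use Lemma 8 with equal weights and $J=\{1,\dots,k\}$. Here $w(J)=1$ and $h(J)=1/k^2$, so $U_k(K_{a,k^2a})\ge a$. ∎

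**Running Time.** The resampling algorithm of Moser and Tardos [13] applies to the bad events of Lemma 6. So the orders of Theorem 3 can be found in expected time polynomial in $n$ and $k$.

### 4.1 Unequal weights

Large density also helps when the weights are free, but the error remains simply exponential in $k$.

**Lemma 9.** *Let $\eta=e^{-2k-1}$. For any $k$ or fewer positive weights of sum 1, some nonempty $J$ has $w(J)+h(J)\ge1+\eta$.*

*Proof.* Suppose not. We claim that every $q\in[\eta,1]$ satisfies

$$1\le\frac\eta q+\sum_r\min\Big(\frac q{w_r},\frac{w_r}q\Big).\tag{6}$$

Let $J=\{r:w_r\ge q\}$. If $J$ is empty, the sum equals $1/q\ge1$. If $J$ is nonempty and $q\ge h(J)$, the terms indexed by $J$ add up to $q/h(J)\ge1$. In the remaining case $q<h(J)<\eta+\sum_{r\notin J}w_r$, which again gives (6).

Integrate (6) against $dq/q$ over $[\eta,1]$. The left side gives $2k+1$. On the right, the first term gives less than 1 and each other term gives at most 2. This is impossible. ∎

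**Theorem 4.** *For even $k$ and every unweighted graph with $f=f(G)\ge2$,*

$$W_k(G)\le\Big(1+\frac1{5^{k/2}-1}\Big)f+O_k\big(\sqrt{f\ln f}\big).$$

*For every $k$, there is a sequence of graphs with $f(G)\to\infty$ and $W_k(G)\ge(1+e^{-2k-1}-o(1))f(G)$.*

*Proof.* Let $\ell_0$ be a load vector with maximum $f$. Apply Lemma 5 repeatedly to get 2-schedules $\sigma_r$ with $5\ell_{r-1}=4\ell_{\sigma_r}+\ell_r$. Then

$$\sum_{r=1}^{k/2}4\cdot5^{-r}\,\ell_{\sigma_r}\le\ell_0,$$

and the coefficients sum to $1-5^{-k/2}$. In particular each $\sigma_r$ has maximum load $O_k(f)$. Replace each $\sigma_r$ by two orders using Lemma 7, and scale the weights to have sum 1. This proves the upper bound.

For the lower bound, let $N$ be a positive integer and $\eta=e^{-2k-1}$. Let $G$ be the disjoint union of all $K_{a,b}$ with $a,b\le(N+1)/\eta$ and $ab/(a+b)\le(N+1)/(1+\eta)$. Then $f(G)\le(N+1)/(1+\eta)$.

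Given any weights, discard those equal to zero and take $J$ from Lemma 9. Both $w(J)$ and $h(J)$ are at most 1, so both are at least $\eta$. Put $a=\lceil N/w(J)\rceil$ and $b=\lceil N/h(J)\rceil$. Then $a\le(N+1)/w(J)$ and $b\le(N+1)/h(J)$, so $K_{a,b}$ is a component of $G$. Lemma 8 gives $W_k(G)\ge N$. Finally, $f(G)\ge N/2$ by Theorem 1. ∎

## 5 Directed Graphs and the Spectral Bound

### 5.1 Dual solutions for $d(G)$

For a directed graph, the density of Kannan and Vinay [11] is $d(G)=\max_{S,T}|E(S,T)|/\sqrt{|S||T|}$, where $E(S,T)$ is the set of edges from $S$ to $T$.

Let $\hat G$ be the undirected bipartite graph with a tail copy and a head copy of every vertex, in which each edge of $G$ joins its tail to its head. For $c>0$, the *$c$-value* of an assignment of $\hat G$ is $\sqrt c\,\gamma+\delta/\sqrt c$. Here $\gamma$ is the maximum load of a tail and $\delta$ is the maximum load of a head.

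The least $c$-value is the optimum of the program $LP(c)$ of [4], and the maximum of these optima over $c$ is $d(G)$ [4, Sections 4 and 5.1]. The greedy algorithm of [4] builds, for each $c$, one order of $\hat G$ with $c$-value at most $2d(G)$.

Lemmas 2 and 5 compare loads vertex by vertex, so they bound $\gamma$ and $\delta$ by the same factor. Applying them to an assignment of least $c$-value gives the next theorem. We do not claim that its factors are optimal.

**Theorem 5.** *For every directed graph $G$, every $c>0$ and every $k\geq 1$, the graph $\hat G$ has*

1. *an equally weighted average of $k$ orders with $c$-value at most $(1+1/k)\,d(G)$,*
2. *a weighted average of $k$ orders with $c$-value at most $(1+1/(2^k-1))\,d(G)$, and*
3. *a $k$-schedule with $c$-value at most $(1+1/k^2)\,d(G)$.*

### 5.2 Two orders from an eigenvector

Let $\rho$ be the largest singular value of the adjacency matrix. The spectral bounds on density are $f(G)\le\rho/2$ for undirected graphs and $d(G)\le\rho$ for directed graphs.

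For a single order, the argument of Wilf [16] gives $U_1(G)\le\rho$, with equality for regular graphs. We show that the *sum* of two orders obeys almost the same bound. Each order sorts by a uniform variable divided by a weight, as in priority sampling [7], and the two orders use complementary variables.

**Lemma 10.** *Let $x$ be a positive vector on the vertices of an undirected graph. Put $\mu_i=\sum_{j:\,ij\in E}x_j/x_i$, let $M\ge\max_i\mu_i$, and let $L=1+\ln(M^4+1)$. There are two orders with*

$$\ell_{\pi_1}(i)+\ell_{\pi_2}(i)\le\mu_i+\sqrt{2\mu_iL}+L\quad\text{for all }i.$$

*Proof.* Choose $\xi_i\in[0,1]$ uniformly and independently. Let $\pi_1$ list the vertices by decreasing $\xi_i/x_i$, and let $\pi_2$ list them by decreasing $(1-\xi_i)/x_i$. Ties have probability zero.

Fix $\xi_i$ and a neighbor $j$. Then $j$ follows $i$ in $\pi_1$ when $\xi_j<\xi_ix_j/x_i$, and in $\pi_2$ when $1-\xi_j<(1-\xi_i)x_j/x_i$. The probabilities $P_1,P_2$ of these events satisfy $P_1+P_2\le x_j/x_i$. Both occur with probability $\max(P_1+P_2-1,0)\le P_1P_2$. Events for different $j$ are independent. So the whole family is negatively correlated, with total probability at most $\mu_i$.

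For every edge $ij$ we have $x_i/x_j\le\mu_j\le M$. Thus each term of $\mu_i$ is at least $1/M$, and the maximum degree is at most $M^2$. Apply Lemma 6 with $H$ equal to the whole graph. ∎

**Theorem 6.** *Let $G$ be unweighted with $\rho\ge2$. If $G$ is undirected, then*

$$U_2(G)\le\rho/2+O\big(\sqrt{\rho\ln\rho}\big).$$

*If $G$ is directed and $C=\max(c,1/c)\le\rho^2$, then the average of some two orders of $\hat G$ has $c$-value at most*

$$\rho+O\big(C^{1/4}\sqrt{\rho\ln\rho}+\sqrt C\ln\rho\big).$$

*This is $(1+o(1))\rho$ when $C=o(\rho^2/\ln^2\rho)$.*

*Proof.* In the undirected case, let $x$ be a Perron vector on each connected component. Then $\mu_i\le\rho$ for all $i$, and Lemma 10 applies with $M=\rho$.

In the directed case, the largest eigenvalue of $\hat G$ is $\rho$. Take a Perron vector on each component of $\hat G$, and divide the entries at heads by $\sqrt c$. Then $\mu_i\le\rho/\sqrt c$ at tails and $\mu_i\le\rho\sqrt c$ at heads. Lemma 10 applies with $M=\rho^2$, so $L=O(\ln\rho)$. The average of the two orders has

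$$\sqrt c\,\gamma\le\tfrac12\big(\rho+c^{1/4}\sqrt{2\rho L}+\sqrt c\,L\big),$$

and $\delta/\sqrt c$ obeys the same bound with $1/c$ in place of $c$. Adding the two bounds finishes the proof. ∎

## 6 Hardness of Computing $U_2(G)$

Both $U_1(G)$ and the limit $f(G)$ of $U_k(G)$ can be computed in polynomial time. We show that the case $k=2$ is hard.

Yu, Hoogeveen and Lenstra [17] proved that restricted numerical three-dimensional matching is NP-complete. After a shift of the numbers, the problem is as follows. Given integers $a_1,\dots,a_s\in[0,2s-2]$ with sum $s(s-1)$, decide whether $(a_1,\dots,a_s)$ is a sum of two permutations of $(0,\dots,s-1)$. Because the totals agree, this asks whether the clique on $v_1,\dots,v_s$ has two orders with $\ell_{\pi_1}(v_i)+\ell_{\pi_2}(v_i)\le a_i$ for all $i$.

**Theorem 7.** *Given a graph $G$ and an integer $B$, it is NP-complete to decide whether $U_2(G)\le B/2$.*

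*Proof.* The two orders are a certificate, so the problem is in NP. Call $\ell_{\pi_1}(v)+\ell_{\pi_2}(v)$ the *charge* of $v$.

Given $a_1,\dots,a_s$, let $B=2s+1$ and create $s$ hubs. A *gadget* consists of a clique $v_1,\dots,v_s$ and, for each $i$, a set of $B-a_i$ helpers, each adjacent to $v_i$ and to all hubs. The graph $G$ has $sB+1$ gadgets, which share only the hubs.

Suppose the two permutations exist. Let $\pi_1$ list the helpers, then the cliques, then the hubs. Let $\pi_2$ list the cliques, then the helpers, then the hubs. Inside each clique, use the two given orders. Every helper has charge $2s+1=B$, every $v_i$ has charge $a_i+(B-a_i)=B$, and the hubs have charge 0.

Conversely, suppose all charges are at most $B$. The hubs have total charge at most $sB$, so some gadget contributes nothing to them. In that gadget, each helper is charged $2s$ for its edges to the hubs. Its edge to $v_i$ must then be charged to $v_i$ at least once. So $v_i$ receives at least $B-a_i$ from its helpers, and at most $a_i$ from the clique. Restricting the two orders to this clique gives the permutations. ∎

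## 7 Conclusion

Theorems 1, 2 and 5 remain true when the edges have positive weights. In Lemma 1 one moves equal amounts of weight around a cycle. In the program (2)–(4), the terms of each edge in (2) and (3) are multiplied by its weight. Theorem 3 has no such extension for $k\ge2$, since scaling the weights of $G_N$ makes its density large without changing the ratio.

Several questions remain open. Theorem 1 shows that Theorem 3 needs some additive error when $k\ge2$, but we do not know whether $O(1/k)$ is enough. We also do not know whether $2U_2(G)\le\lceil\rho\rceil$ for every undirected graph. Finally, the right base of the exponential in Theorem 4 and the optimal factors for $d(G)$ in Theorem 5 are undetermined.
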